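\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bI}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Rank-based inference for dynamic copulas:\\ limit theory and a sharp breakdown under the Fisher link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive the limiting distribution of the three-step estimator of observation-driven copula models, in which the ranks of estimated location-scale residuals drive the copula recursion. For stationary ergodic data with regular margins, and an identified model with a contracting recursion, a smooth criterion and a martingale score, the estimator is asymptotically normal. We give consistent standard errors and a pivotal test for structural breaks. We then locate where the estimator fails in the Gaussian copula model with correlation $\tanh(\alpha+\beta Z_t)$, where $Z_t$ is a sum of lagged products of normal scores. Under additional regularity of the marginal filter, it is root-$n$ normal for $|\beta|<3/8$, and its error is of order $n^{4|\beta|-2+o(1)}$ for $3/8<|\beta|<1/2$. For all $|\beta|\ge1/2$ the estimated slope converges to $\pm1/2$, although the likelihood is correctly specified. A self-weighted version is root-$n$ normal for every $\beta$ and yields a test of dependence predictability that requires no copula family.
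\end{abstract}

\section{Introduction}

Forecasts of joint losses depend on how the comovement of returns responds to recent events. This response is usually modelled by a copula whose parameter follows a recursion driven by past observations, as in Patton (2006), in copula versions of the DCC model of Engle (2002), and in the score-driven models of Creal et al.\ (2013). To avoid specifying the innovation distributions, such models are often estimated in three steps: filter each series, rank the residuals, and maximize the copula likelihood. The ranks then enter twice, as the argument of the copula density and as the input of the recursion. An error in one rank is therefore passed on to all later dates.

For a constant copula the limit theory of this estimator goes back to Chen and Fan (2006a). Patton (2013) points out that this theory does not cover time-varying copulas. The question reappears in Mayer, Oka and Wied (2026), henceforth MOW, who test whether an observed state $Z_t$ predicts a local Gaussian correlation $\tanh(\alpha+\beta Z_t)$. They leave open the case of a state built from lagged pseudo-observations, and suggest the product of the two lagged normal scores. With coefficients that are constant across quantiles, their suggestion is the case $\ell=1$ of the Gaussian copula with correlation
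\begin{equation}\label{eq:fisher}
\rho_t=\tanh(\alpha_0+\beta_0Z_t),\qquad Z_t=\sum_{i=1}^{\ell}\Phi^{-1}(U_{1,t-i})\Phi^{-1}(U_{2,t-i}),
\end{equation}
where $U_{j,t}$ are the probability transforms of the innovations. For $\ell=10$, $Z_t$ is proportional to the forcing variable of Patton (2006).

Our first result, Theorem~\ref{thm:main}, supplies the limit theory for contracting recursions with infinite memory, any number of series, and observed controls. Under stationarity, smoothness, moment and identification conditions, the influence function is the sum of the score, a term due to ranking, and a term due to filtering. Both corrections depend on the effect of one observation on \emph{all future} scores. The filtering term vanishes in the static model, but it can be non-zero in a dynamic model even when the true copula is constant. Standard errors require no density estimate, bandwidth or resampling.

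Our second result, Theorem~\ref{thm:sharp}, shows that correct specification is not enough. In model \eqref{eq:fisher}, with a regular filter whose gradient has all moments, the estimator behaves as follows for every $\alpha_0$ and $\ell$.
\begin{center}
\begin{tabular}{ll}
\toprule
true slope & three-step estimator\\
\midrule
$|\beta_0|<3/8$ & root-$n$ consistent and asymptotically normal\\
$3/8<|\beta_0|<1/2$ & $|\hat\beta|=|\beta_0|-n^{4|\beta_0|-2+o_p(1)}$\\
$|\beta_0|\ge1/2$ & $\hat\beta\to_p\operatorname{sign}(\beta_0)/2$\\
\bottomrule
\end{tabular}
\end{center}
To see why, note that the largest $|Z_t|$ is about $2\log n$. On that date the model predicts a linear combination of the two normal scores with variance $n^{-4|\beta|}$, while ranking perturbs it by $n^{-1/2}$. This single date costs $n^{4|\beta|-1}$ in log-likelihood. The cost exceeds the sampling noise $\sqrt n$ beyond $3/8$, and the whole signal $n$ beyond $1/2$. With known margins there is no breakdown. Downweighting extreme states also removes it, and gives a break-robust test of predictability by lagged pseudo-observations (Corollary~\ref{cor:test}).

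The closest earlier work falls into three groups. Rank-based likelihoods and empirical copulas for a constant copula are treated by Genest et al.\ (1995) and, with residuals, by Chen and Fan (2006a), Chan et al.\ (2009), R\'emillard (2017) and Neumeyer and Omelka (2023); Omelka et al.\ (2019) study the effect of irregular margins. Markov copula models of finite order are treated by Chen and Fan (2006b), Nagler et al.\ (2022) and, after detrending, Chen et al.\ (2022). Finally, Nasri and R\'emillard (2019), Mayer and Wied (2023) and Huang and Song (2026) allow other forms of time variation, and MOW find a filtering term for observed states under their null hypothesis. To our knowledge, none of these papers covers a recursion with infinite memory fed by residual ranks, or contains the thresholds above.

The proofs treat the ranking errors as one vector in $\mathbb R^n$. On the normal scale its squared length is $O_p(\log\log n)$. For i.i.d.\ data this is classical (see Bobkov and Ledoux, 2019), and it extends to residuals because sorting is a contraction. A perturbation this small changes products of random Lipschitz coefficients by a subpolynomial factor only. Derivative recursions in the style of Straumann and Mikosch (2006) can therefore be run along the estimated path, and ergodicity suffices in place of mixing.

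Section~\ref{sec:model} sets out the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:asy} contains the results and Section~\ref{sec:con} concludes. Proofs are in the appendix.

\textbf{Notation.} $\Phi$ and $\phi$ are the standard normal cdf and density, and $\|\cdot\|_p$ is the $L^p$ norm. For an array $u=(u_t)$, let $|u|_{n,r}=(n^{-1}\sum_{t=1}^n|u_t|^r)^{1/r}$.

\section{Model and estimation problem}\label{sec:model}

We observe $J\ge2$ series and a vector of controls $W_t$, with
\[
Y_{j,t}=\mu_{j,t}(\lambda_0)+\sigma_{j,t}(\lambda_0)\eps_{j,t},\qquad j=1,\dots,J.
\]
Here $\mu_{j,t}(\lambda)$ and $\sigma_{j,t}(\lambda)>0$ are $\F_{t-1}$-measurable and known up to $\lambda\in\mathbb R^d$.

\begin{assumption}\label{a:stat}
The filtration $(\F_t)_{t\in\mathbb Z}$ is generated by a strictly stationary ergodic process, and $(Y_t,W_t,\eps_t)$ is stationary and adapted. For each $j$, $\eps_{j,t}$ is independent of $\F_{t-1}$, with unknown cdf $F_j$.
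\end{assumption}

Throughout, a stationary process is a time-invariant function of the underlying one. The vector $\eps_t$ may depend on $\F_{t-1}$ through its copula. Put $H_j=\Phi^{-1}\circ F_j$ and $X_{j,t}=H_j(\eps_{j,t})$, so that each coordinate of $X_t$ is an i.i.d.\ standard normal sequence.

The fitted model consists of a recursion and a criterion,
\begin{equation}\label{eq:rec}
\xi_{t+1}=\Psi(\xi_t,\chi(X_t),W_t;\theta),\qquad m_t(\theta)=m(\xi_t,\chi(X_t);\theta).
\end{equation}
Usually $m$ is the log copula density at the parameter determined by $\xi_t$. The known map $\chi$ collects the inputs. It is often the identity, but it may have kinks, as in $\chi(x)=(x_1,x_2,|\Phi(x_1)-\Phi(x_2)|)$. The target $\theta_0$ maximizes $\Ex[m_t(\theta)]$ over a compact convex set $\Theta$.

\section{Estimator and standard errors}\label{sec:est}

Let $R_{j,t}(\lambda)$ be the rank of $\eps_{j,t}(\lambda)=(Y_{j,t}-\mu_{j,t}(\lambda))/\sigma_{j,t}(\lambda)$ among the $n$ residuals of series $j$, with ties broken arbitrarily. Set
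\[
\hat X_{j,t}(\lambda)=\Phi^{-1}\{R_{j,t}(\lambda)/(n+1)\}.
\]
We drop the argument at the first-step estimator $\hat\lambda$. Running \eqref{eq:rec} with $\hat X_t$ in place of $X_t$, from a fixed value $\xi_1=\xi^*$, gives $\hat m_t(\theta)$. The estimator $\hat\theta$ maximizes $\sum_{t=1}^n\hat m_t(\theta)$ over $\Theta$.

Write $\hat s_t(\theta)=\nabla_\theta\hat m_t(\theta)$ and $\hat s_t=\hat s_t(\hat\theta)$. The sensitivity of the total score to observation $t$ is the matrix $\hat G_t=\sum_{i=t}^n\partial\hat s_i/\partial\hat X_t^\top$, with columns $\hat G_{j,t}$. In this derivative $\hat\theta$ is held fixed, and $\nabla\chi$ is set to zero where it does not exist. With $\mathsf e_1,\dots,\mathsf e_d$ the unit vectors, define
\begin{align*}
\hat\pi_{j,t}&=\frac1n\sum_{i=1}^n\hat G_{j,i}\,\frac{\bI\{R_{j,t}\le R_{j,i}\}-R_{j,i}/n}{\phi(\hat X_{j,i})},\\
\hat\Gamma\mathsf e_k&=\frac1{\sqrt n}\sum_{t=1}^n\hat G_t\{\hat X_t(\hat\lambda+\mathsf e_k/\sqrt n)-\hat X_t\}.
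\end{align*}
Let $\hat\iota_t$ be the estimated influence function of $\hat\lambda$, and let $\hat D=-n^{-1}\sum_t\nabla^2_\theta\hat m_t(\hat\theta)$. The covariance estimator is
\[
\hat\Sigma=\hat D^{-1}\Big(\frac1n\sum_{t=1}^n\hat\psi_t\hat\psi_t^\top\Big)\hat D^{-1},\qquad
\hat\psi_t=\hat s_t+\sum_{j=1}^J\hat\pi_{j,t}+\hat\Gamma\hat\iota_t.
\]
To test for breaks in $\theta$, we use
\[
\Delta_1=\max_{k\le n}\Big|\hat I^{-1/2}\frac1{\sqrt n}\sum_{t=1}^k\hat s_t\Big|_\infty,\qquad \hat I=\frac1n\sum_{t=1}^n\hat s_t\hat s_t^\top .
\]

\section{Asymptotic properties}\label{sec:asy}

\subsection{Further assumptions}

Write $\eps_{j,t}(\lambda)=\eps_{j,t}+(1,\eps_{j,t})v_{j,t}(\lambda)$, where
\[
v_{j,t}(\lambda)=\sigma_{j,t}(\lambda)^{-1}\big(\mu_{j,t}(\lambda_0)-\mu_{j,t}(\lambda),\ \sigma_{j,t}(\lambda_0)-\sigma_{j,t}(\lambda)\big)^\top.
\]

\begin{assumption}\label{a:marg}
$(1)$ $F_j$ has a continuous positive density $f_j$, and $(1+|e|)H_j'(e)\le L(1+|H_j(e)|)$ for all $e$ and some $L<\infty$.

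$(2)$ There are stationary, $\F_{t-1}$-measurable, square-integrable $2\times d$ matrices $A_{j,t}$ such that, for every $M$,
\[
\max_{t\le n}\sup_{|h|\le M}\big|\sqrt n\,v_{j,t}(\lambda_0+h/\sqrt n)-A_{j,t}h\big|=o_p(1).
\]
$(3)$ $\hat h:=\sqrt n(\hat\lambda-\lambda_0)=n^{-1/2}\sum_{t=1}^n\iota_t+o_p(1)$, where $\iota_t$ is a stationary square-integrable martingale difference sequence (MDS).
\end{assumption}

Part (1) holds for normal, Student and Laplace margins. Part (2) holds if $v_{j,t}$ has first and second derivatives near $\lambda_0$ that are stationary and have a square-integrable envelope. Part (3) is the usual expansion of a quasi-maximum likelihood estimator.

\begin{assumption}\label{a:rec}
The map $\chi$ is Lipschitz, and continuously differentiable on an open set that contains $X_t$ almost surely. $W_t$ has all moments. The input $y$ ranges over a convex set containing the range of $\chi$, and $\xi$ over a closed convex set that contains $\xi^*$ and is preserved by $\Psi$. The functions $\Psi$ and $m$ are $C^4$ in $(\xi,y,\theta)$. For some $q\ge1$ and some vector $\mathsf a$, their partial derivatives of orders $0$ to $4$ are bounded, respectively, by
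\[
L(1+|\xi|+|y|+|w|)^q\qquad\text{and}\qquad L(1+|\xi|+|y|)^qe^{|\mathsf a^\top\xi|}.
\]
In some norm on the state space, $\|\nabla_\xi\Psi\|\le\Lambda(y)$, where $\log\Lambda$ is Lipschitz. One of the following holds:
\begin{itemize}
\item[$(a)$] $\mathsf a=0$, and $\Ex[\Lambda(\chi(X_t))^p\mid\F_{t-1}]\le\bar\kappa<1$ for some $p>12(q+1)$.
\item[$(b)$] $\Lambda$ is a constant below one, $|\nabla_y\Psi|\le L(1+|y|)$, and $\Ex[\sup_\theta e^{p|\mathsf a^\top\xi_t(\theta)|}]<\infty$ for some $p>2$.
\end{itemize}
\end{assumption}

Here $\xi_t(\theta)$ is the stationary solution of \eqref{eq:rec} started in the infinite past. Appendix~\ref{app:B} shows that it exists. From now on $m_t(\theta)$ refers to this solution, and $s_t=\nabla_\theta m_t(\theta_0)$.

\begin{assumption}\label{a:id}
$\theta_0$ is interior to $\Theta$ and is the unique maximizer of $\Ex[m_t(\theta)]$. The matrix $D=-\Ex[\nabla^2_\theta m_t(\theta_0)]$ is non-singular, and $s_t$ is an MDS.
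\end{assumption}

Assumption~\ref{a:rec} concerns the fitted model and asks for no smoothness of the true copula. On the normal scale, the Gaussian, Clayton and Frank log densities have polynomially bounded derivatives, uniformly over compact subsets of their parameter ranges (positive parameters for Clayton). The following recursions are covered.

\emph{DCC copulas.} Let $\xi_{t+1}=\Omega+\gamma\xi_t+\beta X_tX_t^\top$, where $\Omega\succeq cI$ for some $c>0$, $\beta\ge0$ and $0\le\gamma<1$ on $\Theta$. Use the Gaussian copula whose correlation matrix is the rescaled $\xi_t$. Then $(a)$ holds on $\{\xi\succeq cI\}$ with constant $\Lambda$.

\emph{Patton's recursions.} Let $\rho_t=\tanh\xi_t$ and $\xi_t=\alpha+\gamma\rho_{t-1}+\beta Z_t$, with $Z_t$ as in \eqref{eq:fisher}. After the lagged products are appended to the state, the Jacobian is triangular. It is a contraction in a weighted norm if $|\gamma|<1$. By \eqref{eq:expmom} below, $(b)$ holds if in addition $|\beta|<1/8$ on $\Theta$. Smooth contracting recursions on a compact state space that are driven by lags of $|U_{1,t}-U_{2,t}|$ fall under $(a)$, for the above families and provided $\Pb(U_{1,t}=U_{2,t})=0$.

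\emph{Score-driven copulas.} Let $\xi_{t+1}=\alpha+\gamma\xi_t+\beta\,\partial_\xi m(\xi_t,X_t)$ for one of the above families. Suppose the link has bounded derivatives and maps into a compact subset of the parameter range. One can take $\Lambda(x)=\max_\Theta|\gamma|+C\max_\Theta|\beta|(1+|x|)^q$. Hence $(a)$ holds if $|\gamma|<1$ and $|\beta|$ is small enough on $\Theta$.

\subsection{Asymptotics of the pseudo-observations}

Let $\delta_t=\hat X_t-X_t$, and let $b_j(x)=H_j'(e)(1,e)^\top$ evaluated at $e=H_j^{-1}(x)$. For a stationary vector process $G_t$, define
\begin{align*}
\pi_j(x;G)&=\Ex\Big[G_0\,\frac{\bI\{x\le X_{j,0}\}-\Phi(X_{j,0})}{\phi(X_{j,0})}\Big],\\
\Gamma_j(G)&=\Ex\big[G_0\,b_j(X_{j,0})^\top(A_{j,0}-\Ex A_{j,0})\big].
\end{align*}

\begin{lemma}\label{lem:rank}
Suppose Assumptions~\ref{a:stat} and \ref{a:marg}$(1)$--$(2)$ hold and $\hat h=O_p(1)$.

$(1)$ $\sum_{t=1}^n|\delta_t|^2=O_p(\log\log n)$, and $|\sqrt n\delta|_{n,r}=O_p(1)$ for $1\le r<2$.

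$(2)$ Let $G_t$ be stationary, not necessarily adapted, with $\|G_0\|_p<\infty$ for some $p>2$. Then $\pi_j(X_{j,t};G)$ is a square-integrable MDS and, uniformly in $u\in[0,1]$,
\[
\frac1{\sqrt n}\sum_{t\le un}G_t\delta_{j,t}=u\Big\{\frac1{\sqrt n}\sum_{t=1}^n\pi_j(X_{j,t};G)+\Gamma_j(G)\hat h\Big\}+o_p(1).
\]
\end{lemma}

We need weights that depend on the future, because we apply the lemma to the columns $G_{j,t}$ of
\begin{equation}\label{eq:G}
G_t=\sum_{i\ge t}\frac{\partial s_i}{\partial X_t^\top}.
\end{equation}
Put $\pi_t=\sum_j\pi_j(X_{j,t};G_j)$ and $\Gamma=\sum_j\Gamma_j(G_j)$.

\begin{lemma}\label{lem:score}
Suppose Assumptions~\ref{a:stat}--\ref{a:rec} hold. Then \eqref{eq:G} has a finite moment of some order above two. For $l\le2$, $\sup_\theta|\nabla_\theta^lm_t|$ is square-integrable and $\sup_\theta|\nabla_\theta^l\hat m-\nabla_\theta^lm|_{n,2}=o_p(1)$. Uniformly in $u\in[0,1]$,
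\[
\frac1{\sqrt n}\sum_{t\le un}\hat s_t(\theta_0)=\frac1{\sqrt n}\sum_{t\le un}s_t+\frac u{\sqrt n}\sum_{t=1}^n(\pi_t+\Gamma\iota_t)+o_p(1).
\]
\end{lemma}

\subsection{Asymptotics of the estimator}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:stat}--\ref{a:id} hold. Let $\psi_t=s_t+\pi_t+\Gamma\iota_t$ and $\Sigma=D^{-1}\Ex[\psi_0\psi_0^\top]D^{-1}$.
\begin{itemize}
\item[$(1)$] $\sqrt n(\hat\theta-\theta_0)=D^{-1}n^{-1/2}\sum_{t=1}^n\psi_t+o_p(1)\Rightarrow\mathcal N(0,\Sigma)$.
\item[$(2)$] If $|\hat\iota-\iota|_{n,2}=o_p(1)$, then $\hat\Sigma\to_p\Sigma$.
\item[$(3)$] If $\Ex[s_0s_0^\top]$ is non-singular, then jointly with $(1)$, $\Delta_1\Rightarrow\sup_u|\mathbb B^\circ(u)|_\infty$. Here $\mathbb B^\circ$ is a standard vector Brownian bridge, independent of the limit in $(1)$.
\end{itemize}
\end{theorem}

If the copula is constant and the fitted model is static, then $G_t$ is a function of $X_t$, which is independent of $A_{j,t}$. Hence $\Gamma=0$, as in Chen and Fan (2006a).

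This can fail as soon as dynamics are fitted. Take model \eqref{eq:fisher} with $\beta_0=0$, $\rho=\tanh\alpha_0$, normal margins and zero means. Differentiating \eqref{eq:m} below shows that the row of $\Gamma$ belonging to $\beta$ is
\[
\rho\sum_{j=1}^2\operatorname{cov}\big[Z_t,\nabla_\lambda\log\sigma_{j,t}(\lambda_0)^\top\big].
\]
For instance, let $\log\sigma_{j,t}=\lambda_j\min(Y_{j,t-1}^2,1)$ and $\lambda_0=0$. Each entry is then $\rho^2\operatorname{cov}[X_{1,0}^2,\min(X_{1,0}^2,1)]$, which is positive unless $\rho=0$.

\subsection{Asymptotics under the Fisher link}

Let $J=2$ and $S^\pm(x)=(x_1\mp x_2)/2$. Up to a term free of $\xi$, the log density of the Gaussian copula with correlation $\tanh\xi$ is
\begin{equation}\label{eq:m}
m_G(\xi,x)=\log\cosh\xi-\tfrac12e^{2\xi}S^+(x)^2-\tfrac12e^{-2\xi}S^-(x)^2.
\end{equation}
Put $\hat Z_t=\sum_{i=1}^\ell\hat X_{1,t-i}\hat X_{2,t-i}$. Let $\hat\theta=(\hat\alpha,\hat\beta)^\top$ maximize $\sum_{t>\ell}m_G(\alpha+\beta\hat Z_t,\hat X_t)$ over $\Theta$.

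\begin{theorem}\label{thm:sharp}
Suppose the conditional copula is Gaussian with correlation \eqref{eq:fisher}, $\theta_0$ is interior to $\Theta$, and $(0,0)\in\Theta$. Suppose Assumptions~\ref{a:stat} and \ref{a:marg} hold, each $f_j$ is $C^1$, each $A_{j,t}$ has all moments, and $\Ex[\iota_0\iota_0^\top]$ is non-singular.
\begin{itemize}
\item[$(1)$] If $|\beta_0|<3/8$, the conclusion of Theorem~\ref{thm:main}$(1)$ holds.
\item[$(2)$] If $3/8<|\beta_0|<1/2$, then $\hat\theta\to_p\theta_0$, $\Pb(|\hat\beta|<|\beta_0|)\to1$, and
\[
\frac{\log|\hat\beta-\beta_0|}{\log n}\to_p4|\beta_0|-2.
\]
\item[$(3)$] If $|\beta_0|\ge1/2$, then $\hat\beta\to_p\operatorname{sign}(\beta_0)/2$.
\end{itemize}
\end{theorem}

The theorem includes the case $d=0$, so ranking alone causes the breakdown. The moment condition on $A_{j,t}$ holds for pure GARCH models at interior parameter values (Francq and Zako\"ian, 2004). Nor is the breakdown due to non-stationarity: the last $\ell$ products form a Markov chain that satisfies a $2\ell$-step Doeblin condition for every $\theta_0$. If $X_t$ is observed, the proof applies with $\delta_t=0$ and gives root-$n$ normality for every $\beta_0$.

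The dates that cause the problem are known one period ahead. They can therefore be downweighted without biasing the score, as in the self-weighted estimators of Ling (2007). Fix $\nu>0$, and apply Section~\ref{sec:est} to the criterion
\begin{equation}\label{eq:weighted}
e^{-\nu\hat Z_t^2}\,m_G(\alpha+\beta\hat Z_t,\hat X_t),
\end{equation}
with presample products set to zero. Let $\Delta_2=\sqrt n|\hat\beta|/\hat\Sigma_{22}^{1/2}$. Following Sowell (1996), Rossi (2005) and MOW, we combine it with the break statistic.

\begin{corollary}\label{cor:test}
Suppose Assumptions~\ref{a:stat} and \ref{a:marg} hold, and $\Ex[X_{1,t}X_{2,t}\mid\F_{t-1}]=\tanh(\alpha_0+\beta_0Z_t)$ with $\theta_0$ interior to $\Theta$. Then Theorem~\ref{thm:main} applies to \eqref{eq:weighted}, whatever the value of $\beta_0$ and the copula family. If in addition $\beta_0=0$, $\Sigma_{22}>0$, and the conditions in parts $(2)$ and $(3)$ of that theorem hold, then
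\[
\Delta_1+\Delta_2\Rightarrow\sup_u|\mathbb B^\circ(u)|_\infty+|N|,
\]
where $N$ is standard normal and independent of $\mathbb B^\circ$.
\end{corollary}

Every constant conditional copula other than the two Fr\'echet bounds satisfies the moment restriction with $\beta_0=0$ and a finite $\alpha_0$.

\section{Concluding remarks}\label{sec:con}

Under our assumptions, residual ranks can drive a copula recursion, and valid inference requires only two computable corrections to the score. Under the Fisher link, however, strong feedback makes the model predict more precisely than ranks can measure, and the unweighted likelihood fails at explicit thresholds.

Several questions remain open. Theorem~\ref{thm:main} assumes stationarity and identification, which must be checked model by model, and it makes no efficiency claim. It uses full-sample ranks and does not cover the discontinuous quadrant likelihood of MOW. Theorem~\ref{thm:sharp} does not treat $|\beta_0|=3/8$, and in the middle regime it gives the exponent and sign of the error but not its limit law.

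\section*{References}
{\small
Bobkov, S. and M. Ledoux (2019): \emph{One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances}, Memoirs of the AMS, 261.

Chan, N.-H., J. Chen, X. Chen, Y. Fan, and L. Peng (2009): ``Statistical inference for multivariate residual copula of GARCH models,'' \emph{Statistica Sinica}, 19, 53--70.

Chen, X. and Y. Fan (2006a): ``Estimation and model selection of semiparametric copula-based multivariate dynamic models under copula misspecification,'' \emph{Journal of Econometrics}, 135, 125--154.

Chen, X. and Y. Fan (2006b): ``Estimation of copula-based semiparametric time series models,'' \emph{Journal of Econometrics}, 130, 307--335.

Chen, X., Z. Xiao, and B. Wang (2022): ``Copula-based time series with filtered nonstationarity,'' \emph{Journal of Econometrics}, 228, 127--155.

Creal, D., S. J. Koopman, and A. Lucas (2013): ``Generalized autoregressive score models with applications,'' \emph{Journal of Applied Econometrics}, 28, 777--795.

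Engle, R. (2002): ``Dynamic conditional correlation,'' \emph{Journal of Business \& Economic Statistics}, 20, 339--350.

Francq, C. and J.-M. Zako\"ian (2004): ``Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes,'' \emph{Bernoulli}, 10, 605--637.

Freedman, D. A. (1975): ``On tail probabilities for martingales,'' \emph{Annals of Probability}, 3, 100--118.

Genest, C., K. Ghoudi, and L.-P. Rivest (1995): ``A semiparametric estimation procedure of dependence parameters in multivariate families of distributions,'' \emph{Biometrika}, 82, 543--552.

Hall, P. and C. C. Heyde (1980): \emph{Martingale Limit Theory and Its Application}, Academic Press.

Huang, S. and X. Song (2026): ``Detecting copula structural changes: A smooth testing approach,'' arXiv:2610.09351.

Koul, H. L. (2002): \emph{Weighted Empirical Processes in Dynamic Nonlinear Models}, Springer.

Ling, S. (2007): ``Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models,'' \emph{Journal of Econometrics}, 140, 849--873.

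Mayer, A., T. Oka, and D. Wied (2026): ``Local Gaussian copula inference with structural breaks: testing dependence predictability,'' arXiv preprint, March 2026.

Mayer, A. and D. Wied (2023): ``Estimation and inference in factor copula models with exogenous covariates,'' \emph{Journal of Econometrics}, 235, 1500--1521.

Nagler, T., D. Kr\"uger, and A. Min (2022): ``Stationary vine copula models for multivariate time series,'' \emph{Journal of Econometrics}, 227, 305--324.

Nasri, B. R. and B. N. R\'emillard (2019): ``Copula-based dynamic models for multivariate time series,'' \emph{Journal of Multivariate Analysis}, 172, 107--121.

Neumeyer, N. and M. Omelka (2023): ``Generalized Hadamard differentiability of the copula mapping and its applications,'' arXiv:2303.16260.

Omelka, M., \v S. Hudecov\'a, and N. Neumeyer (2019): ``Maximum pseudo-likelihood estimation based on estimated residuals in copula semiparametric models,'' arXiv:1903.04221.

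Patton, A. J. (2006): ``Modelling asymmetric exchange rate dependence,'' \emph{International Economic Review}, 47, 527--556.

Patton, A. J. (2013): ``Copula methods for forecasting multivariate time series,'' \emph{Handbook of Economic Forecasting}, 2, 899--960.

R\'emillard, B. (2017): ``Goodness-of-fit tests for copulas of multivariate time series,'' \emph{Econometrics}, 5, 13.

Rossi, B. (2005): ``Optimal tests for nested model selection with underlying parameter instability,'' \emph{Econometric Theory}, 21, 962--990.

Shorack, G. R. and J. A. Wellner (1986): \emph{Empirical Processes with Applications to Statistics}, Wiley.

Sowell, F. (1996): ``Optimal tests for parameter instability in the generalized method of moments framework,'' \emph{Econometrica}, 64, 1085--1107.

Straumann, D. and T. Mikosch (2006): ``Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: A stochastic recurrence equations approach,'' \emph{Annals of Statistics}, 34, 2449--2495.
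\par}

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma 1}\label{app:A}

In all proofs, $c$ and $C$ are positive constants that may change from line to line. We write $\lesssim$ for an inequality up to a random factor that does not depend on $t$ or $\theta$ and is $O_p(n^\epsilon)$ for every $\epsilon>0$. We use the martingale central limit theorem and its functional version (Hall and Heyde, 1980, Chs.~3--4). We also use the inequality of Freedman (1975): a martingale $M_n$ with increments bounded by one satisfies
\[
\Pb(|M_n|\ge x,\ \langle M\rangle_n\le v)\le2\exp\{-x^2/(2v+2x)\}.
\]

In this section we fix $j$ and drop it. Let $\mathbb B_n(x)=n^{-1/2}\sum_t(\bI\{X_t\le x\}-\Phi(x))$. Since the $X_t$ are i.i.d., $\mathbb B_n$ is asymptotically equicontinuous and
\begin{equation}\label{eq:OR}
\sup_x|\mathbb B_n(x)|/\Phi(-|x|)^{1/4}=O_p(1)
\end{equation}
(Shorack and Wellner, 1986, Ch.~3).

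\subsection{Proof of Lemma 1 (1)}

Let $a_k=\Phi^{-1}(k/(n+1))$ and $k^*=\min(k,n+1-k)$. The function $\mathcal L(x)=\log\{\Phi(x)/\Phi(-x)\}$ satisfies $\mathcal L'(x)\ge c(1+|x|)$. Hence $|\mathcal L(x)-\mathcal L(a)|\ge c(1+|a|)|x-a|$.

The variable $\mathcal L(X_{(k)})-\mathcal L(a_k)$ is distributed as $\log(\gamma_k/k)-\log(\gamma'_{n+1-k}/(n+1-k))$, where $\gamma_k$ and $\gamma'_k$ are gamma variables with shape $k$. Chernoff's bound gives $\Pb(|\log(\gamma_k/k)|>x)\le2e^{-k\min(x,x^2)/3}$. Also $(1+|a_k|)^2\ge c\log((n+1)/k^*)$. Therefore, for every $p\ge1$,
\begin{equation}\label{eq:os}
\|X_{(k)}-a_k\|_p\le C_p\{k^*\log((n+1)/k^*)\}^{-1/2}.
\end{equation}
Summing over $k$ shows that the array $X_{(k)}-a_k$ satisfies both bounds in part (1).

Next let $\tilde X_t=H(\eps_t(\hat\lambda))$. By Assumption~\ref{a:marg}(2), $|v_t(\hat\lambda)|\le O_p(n^{-1/2})(1+|A_t|)$ uniformly in $t$, and $\max_t|A_t|=o_p(\sqrt n)$. For $|v|\le1/2$, the path $e(r)=e+r(1,e)v$, $r\in[0,1]$, satisfies $1+|e(r)|\ge(1+|e|)/2$. Thus $|\frac{d}{dr}H(e(r))|\le2L|v|(1+|H(e(r))|)$, and Gronwall's inequality gives
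\begin{equation}\label{eq:tilde}
|\tilde X_t-X_t|\le O_p(n^{-1/2})(1+|A_t|)(1+|X_t|)\quad\text{uniformly in }t\le n.
\end{equation}
As $X_t$ is independent of $A_t$, we get $\sum_t|\tilde X_t-X_t|^2=O_p(1)$.

If $k=R_t$, then $\hat X_t=a_k$ and $\tilde X_t=\tilde X_{(k)}$, so
\begin{equation}\label{eq:split}
\delta_t=(a_k-X_{(k)})+(X_{(k)}-\tilde X_{(k)})+(\tilde X_t-X_t).
\end{equation}
Sorting two vectors does not increase their $\ell^r$ distance, for $1\le r\le\infty$. The norm of the second term is thus at most that of the third, which proves part (1). \qed

\subsection{Proof of Lemma 1 (2)}

Let $\tilde F_n$ be the empirical cdf of the $\tilde X_t$, and let $\bar A=\Ex A_0$. We first show, by bracketing as in Koul (2002), that for every $M$
\begin{equation}\label{eq:rep}
\sup_{|x|\le M}\big|\sqrt n(\tilde F_n(x)-\Phi(x))-\mathbb B_n(x)+\phi(x)b(x)^\top\bar A\hat h\big|=o_p(1).
\end{equation}
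The density $f=\phi(H)H'$ is continuous and vanishes at infinity, so it is bounded and uniformly continuous. For $v=v_t(\lambda_0+h/\sqrt n)$, the residual is at most $e$ if and only if $\eps_t\le(e-v_1)/(1+v_2)$. This threshold equals $e-(1,e)v+O(|v|^2)$.

Fix $\eta>0$. Cover a bounded range of $h$ by a finite $\eta$-net, and a bounded range of $e$ by a grid of mesh $\eta/\sqrt n$. With probability tending to one, each $(e,h)$ has a neighbouring grid point $(e',h')$ such that, for all $t$, the threshold lies between the predictable values $e'+c_t^\pm/\sqrt n$, where
\[
c_t^\pm=-(1,e')A_th'\pm C\eta(1+|A_t|).
\]
The compensated sum of $\bI\{\eps_t\le e'+c_t^\pm/\sqrt n\}-\bI\{\eps_t\le e'\}$ is a martingale. Its predictable variation is at most $Cn^{-1/2}\sum_t(1+|A_t|)=O_p(\sqrt n)$. By Freedman's inequality it is $o_p(\sqrt n)$, uniformly over the $O(\sqrt n)$ grid points. The compensator divided by $\sqrt n$ is $-f(e')(1,e')\bar Ah'+O(\eta)+o_p(1)$. Now use the equicontinuity of $\mathbb B_n$ and let $\eta\downarrow0$. Since $f(e)(1,e)=\phi(x)b(x)^\top$ at $x=H(e)$, this proves \eqref{eq:rep}.

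The rank $R_t/n$ lies between $\tilde F_n(\tilde X_t-)$ and $\tilde F_n(\tilde X_t)$. Expanding $\Phi^{-1}$ and $H$ to first order gives, uniformly over $t$ with $|X_t|\le M$,
\begin{equation}\label{eq:local}
\sqrt n\delta_t=\frac{\mathbb B_n(X_t)}{\phi(X_t)}+b(X_t)^\top(A_t-\bar A)\hat h+o_p(1)(1+|A_t|).
\end{equation}
The factor $1+|A_t|$ arises only from the expansion of $H$. If $f$ is $C^1$ and $A_t$ has all moments, that remainder is $O(\sqrt n|v_t|^2)=o_p(1)$ uniformly, and the factor can be dropped.

Put $G_t^M=G_t\bI\{|X_t|\le M\}$ and insert \eqref{eq:local}. Approximate $\mathbb B_n/\phi$ on $[-M,M]$ by a step function on a fixed fine partition. Apply the ergodic theorem, which is uniform in $u$, on each cell. This yields
\[
\frac1{\sqrt n}\sum_{t\le un}G^M_t\delta_t=u\int_{-M}^M\Ex[G_0\mid X_0=x]\,\mathbb B_n(x)\,dx+u\,\Gamma(G^M)\hat h+o_p(1).
\]
The integral equals $n^{-1/2}\sum_t\pi(X_t;G^M)$. So far we have used only $\Ex[|G_0|(1+|A_0|)]<\infty$.

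It remains to remove the truncation. Let $V_t=\Phi(-|X_t|)^{-1/2}$, which has moments of all orders below two. Minkowski's inequality and $\phi(x)\ge c\Phi(-|x|)$ give
\begin{equation}\label{eq:pibound}
\|\pi(X_0;G)\|_2\le C\,\Ex[|G_0|V_0]<\infty.
\end{equation}
The variable $\pi(X_t;G)$ has mean zero by Fubini's theorem and is independent of $\F_{t-1}$. Applied to $G-G^M$, the bound \eqref{eq:pibound} tends to zero as $M\to\infty$. So does $\Gamma(G-G^M)$, because $|b(x)|\le L(1+|x|)$. Finally, with $r=p/(p-1)<2$,
\begin{equation}\label{eq:holder}
\frac1{\sqrt n}\sum_t|G_t-G_t^M||\delta_t|\le|G-G^M|_{n,p}\,|\sqrt n\delta|_{n,r}.
\end{equation}
By part (1), this vanishes in probability as $n\to\infty$ and then $M\to\infty$. \qed

\section{Proof of Lemma 2}\label{app:B}

We treat the starting value as one more input. Append a coordinate $o\in[0,1]$ to $y$, and replace $\Psi$ by $(1-o)\Psi+o\xi^*$. This preserves the polynomial bounds and the coefficient $\Lambda$.

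The true input path is $(\chi(X_t),0)_{t\in\mathbb Z}$. The feasible path differs from it by having $\chi(\hat X_t)$ for $1\le t\le n$, and $o_0=1$. Since $o_0=1$ resets the state to $\xi^*$, the feasible path produces $\hat m_t$. Let $e_t$ be the difference between the two paths. By Lemma~\ref{lem:rank}, $Q_n=\sum_t|e_t|^2=O_p(\log\log n)$. Write $\partial_i$ for a derivative with respect to the input at date $i$.

\begin{lemma}\label{lem:stab}
There are $\eta>0$, $p'>2$ and a stationary $E_t\in L^{p'}$ such that, at the true path,
\[
|\nabla_\theta^l\partial_{i_1}\cdots\partial_{i_k}m_t(\theta)|\le E_t\prod_{a=1}^ke^{-\eta(t-i_a)}
\]
for all $\theta$, all $i_1,\dots,i_k\le t$ and $k+l\le3$. For $1\le t\le n$, the same bound holds with $\lesssim$, uniformly on the segment joining the true and the feasible path.
\end{lemma}

\emph{Proof.} In case $(a)$ choose $\kappa<1$ with $\kappa^p>\bar\kappa$. In case $(b)$ let $\kappa=\Lambda$. Define
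\begin{align*}
K_t&=\sup_{a\le b\le t+1}e^{-\eta(t+1-b)}\prod_{i=a}^{b-1}\frac{\Lambda(\chi(X_i))}\kappa,\\
N_t&=\sup_{b\le t}e^{-\eta(t-b)}(1+|\chi(X_b)|+|W_b|).
\end{align*}
Bounding suprema by sums shows that $N_t$ has all moments and, in case $(a)$, that $K_t\in L^p$. In case $(b)$, $K_t=1$.

Each of $K_t$, $N_t$ and $e^{-\eta(t-i)}\bI\{t\ge i\}$ satisfies $P_s\le e^{\eta(t-s)}P_t$ for $s\le t$. Only products of such factors with total degree bounded in terms of $q$ occur below. Choose $\eta$ so small that every such product satisfies $P_s\le\kappa^{-(t-s)/4}P_t$.

Consider any path whose $y$-coordinates are within squared $\ell^2$ distance $Q$ of the true ones. Write $\preceq$ for an inequality up to a factor $e^{C(1+Q)}$. Since $\log\Lambda$ is Lipschitz, the Cauchy--Schwarz inequality gives
\[
\prod_{i=s+1}^t\Lambda(y_i)\le K_t\kappa^{t-s}e^{C\sqrt{(t-s)Q}}\preceq K_t\kappa^{(t-s)/2}.
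\]
Suppose a sequence starts at zero and satisfies $|u_{t+1}|\le\Lambda(y_t)|u_t|+P_t$, with $P_t$ such a product. Summing a geometric series gives
\begin{equation}\label{eq:solve}
|u_t|\preceq K_tP_t.
\end{equation}

Start the recursion at $\xi^*$ at date $-T$. Applying \eqref{eq:solve} to $\xi_t-\xi^*$ gives $|\xi_t|\preceq K_tN_t^q$. Along the path, all derivatives of $\Psi$ are therefore $\preceq B_t:=(K_tN_t^q)^q$.

We claim that a derivative of $\xi_t$ of total order $r\in\{1,\dots,4\}$ is $\preceq(K_tB_t)^{2r-1}\prod_ae^{-\eta(t-i_a)}$. By the chain rule, it obeys a linear recursion with coefficient $\nabla_\xi\Psi$. For $r=1$ the forcing term is a first derivative of $\Psi$, and for $\partial_i$ it appears only at date $i$. For $r\ge2$, each forcing term is a derivative of $\Psi$ times at least two derivatives of its arguments, whose orders add up to $r$. By induction it is $\preceq B_t(K_tB_t)^{2r-2}\prod_ae^{-\eta(t-i_a)}$. The claim follows from \eqref{eq:solve}.

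Starting at $-T$ is the same as starting at $-T-1$ with $o_{-T-1}=1$. The claim thus shows that $\xi_t$ and its derivatives up to order three converge uniformly and geometrically as $T\to\infty$. This constructs the stationary solution, and the bounds carry over to it.

One more application of the chain rule bounds the derivatives of $m_t$ of order at most three by $\preceq(K_tB_t)^6e^{|\mathsf a^\top\xi_t|}\prod_ae^{-\eta(t-i_a)}$. Take
\[
E_t=CK_t^{6(q+1)}N_t^{6q^2}\sup_\theta e^{|\mathsf a^\top\xi_t(\theta)|}.
\]
By H\"older's inequality, $E_t$ has a moment of some order $p'>2$ in both cases.

On the segment, $e^{C(1+Q_n)}\lesssim1$. In case $(b)$ we must also control the exponential factor. There, uniform contraction bounds the change in $\xi_t$ by
\[
C\big(1+\max_{1\le i\le n}|X_i|+\sqrt{Q_n}\big)\sqrt{Q_n}+O_p(1)=o_p(\log n).
\]
Hence $e^{|\mathsf a^\top\xi_t|}$ also changes by a factor $\lesssim1$. \qed

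We now prove Lemma~\ref{lem:score}. The moment bounds on $m_t$ are immediate. Let $d_t=\sum_{i\le t}e^{-\eta(t-i)}|e_i|$, so that $\sum_td_t^2\le CQ_n$. Let $E_k^+=\sum_{t>k}e^{-\eta(t-k)}E_t$. Both $\max_{t\le n}E_t$ and $\max_{k\le n}E_k^+$ are $O_p(n^{1/p'})$. For $l\le2$, Lemma~\ref{lem:stab} gives $|\nabla^l_\theta\hat m_t-\nabla^l_\theta m_t|\lesssim n^{1/p'}d_t$. The $|\cdot|_{n,2}$ norm of this array is $\lesssim n^{1/p'-1/2}$, as required.

Put $g_{t,i}=\partial_is_t$. By Taylor's theorem,
\[
\sum_{t=1}^n\Big|\hat s_t(\theta_0)-s_t-\sum_{i=0}^tg_{t,i}e_i\Big|\lesssim n^{1/p'}\sum_td_t^2,
\]
which is $o_p(\sqrt n)$. The terms with $i=0$ contribute at most $E_0^+$. Let $G_i^y=\sum_{t\ge i}g_{t,i}$, restricted to the $y$-coordinates. Then $G_i^y\in L^{p'}$ and $G_i=G_i^y\nabla\chi(X_i)$. Exchanging the order of summation gives, uniformly in $k\le n$,
\[
\Big|\sum_{t=1}^k\sum_{i=1}^tg_{t,i}e_i-\sum_{i=1}^kG_i^ye_i\Big|\le E_k^+d_k=o_p(\sqrt n).
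\]

Finally, $|e_i-\nabla\chi(X_i)\delta_i|\le\varpi_i|\delta_i|$, where the $\varpi_i$ are bounded and $|\varpi|_{n,1}=o_p(1)$. This holds because $\chi$ is Lipschitz and almost surely differentiable at $X_i$, and $|\delta|_{n,2}=o_p(1)$. Thus $\big|\,|G^y|\varpi\big|_{n,p''}=o_p(1)$ for $2<p''<p'$. As in \eqref{eq:holder}, we may replace $G_i^ye_i$ by $G_i\delta_i$. Lemma~\ref{lem:rank}(2) and Assumption~\ref{a:marg}(3) complete the proof. \qed

\section{Proof of Theorem 1}

\subsection{Proof of Theorem 1 (1) and (3)}

By Lemma~\ref{lem:score} and the uniform ergodic theorem, the partial averages of $\hat m_t$ and $\nabla^2_\theta\hat m_t$ converge uniformly in $(u,\theta)$. Hence $\hat\theta\to_p\theta_0$ and $\hat D\to_pD$. Likewise $|\hat s-s|_{n,2}=o_p(1)$, so $\hat I\to_p\Ex[s_0s_0^\top]$.

Expanding the first-order condition and using Lemma~\ref{lem:score} at $u=1$ gives the representation in (1). For general $u$, the terms due to ranking, filtering and estimating $\theta$ are all proportional to $u$. Since $\sum_{t\le n}\hat s_t=0$ with probability tending to one,
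\[
\frac1{\sqrt n}\sum_{t\le un}\hat s_t=\frac1{\sqrt n}\Big(\sum_{t\le un}s_t-u\sum_{t\le n}s_t\Big)+o_p(1)
\]
uniformly in $u$. The vector $(s_t,\psi_t)$ is a stationary ergodic square-integrable MDS, so its normalized partial sums converge to a Brownian motion. The bridge of that motion is independent of its endpoint. This proves (1) and (3). \qed

\subsection{Proof of Theorem 1 (2)}

Write $\hat G_i=\hat G_i^y\nabla\chi(\hat X_i)$. By Lemma~\ref{lem:stab},
\[
|\hat G_i^y-G_i^y|\lesssim n^{1/p'}\Big(|\hat\theta-\theta_0|+\sum_{t\ge i}e^{-\eta(t-i)}d_t\Big)+e^{-\eta(n-i)}E_n^+ .
\]
Thus $|\hat G^y-G^y|_{n,2}\lesssim n^{1/p'-1/2}$. Moreover, $G_i^y\{\nabla\chi(\hat X_i)-\nabla\chi(X_i)\}$ tends to zero in $|\cdot|_{n,p''}$, because $\nabla\chi$ is bounded and almost surely continuous at $X_i$. By H\"older's inequality,
\begin{equation}\label{eq:replace}
\frac1n\sum_i|\hat G_i-G_i||c_i|=o_p(1)
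\end{equation}
for every array with $|c|_{n,2}\lesssim1$ and $|c|_{n,r}=O_p(1)$ for all $r<2$.

Apply Lemma~\ref{lem:rank} at $\hat\lambda$ and at $\hat\lambda+\mathsf e_k/\sqrt n$. Its first part and \eqref{eq:replace} allow us to replace $\hat G$ by $G$ in $\hat\Gamma\mathsf e_k$. Subtracting the two expansions in its second part gives $\hat\Gamma\mathsf e_k\to_p\Gamma\mathsf e_k$.

Now fix $j$ and drop it. As a function of $t$, the kernel multiplying $\hat G_i$ in $\hat\pi_t$ has $|\cdot|_{n,2}$ norm at most $c_i=C(n/R_i^*)^{1/2}$. This array qualifies for \eqref{eq:replace}. By Minkowski's and H\"older's inequalities, we may replace $\hat G$ first by $G$ and then by $G^M$. The total error in $|\cdot|_{n,2}$ is at most $o_p(1)+C|G-G^M|_{n,p'}$.

By \eqref{eq:local}, $\max\{|\delta_i|:|X_i|\le M\}=o_p(1)$. The ergodic Glivenko--Cantelli theorem then shows that the truncated version of $\hat\pi_t$ equals $\pi(\hat X_t;G^M)+o_p(1)$ uniformly in $t$. The function $\pi(\cdot;G^M)$ is bounded and uniformly continuous, so $\hat X_t$ may be replaced by $X_t$ in $|\cdot|_{n,2}$. Letting $M\to\infty$ and using \eqref{eq:pibound}, we obtain $|\hat\psi-\psi|_{n,2}=o_p(1)$. The ergodic theorem finishes the proof. \qed

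\section{Proof of Theorem 2}

Let $\xi_t^0=\alpha_0+\beta_0Z_t$, $\varsigma=\operatorname{sign}(\beta_0)$, $S_t^\pm=S^\pm(X_t)$, $\delta_t^\pm=S^\pm(\delta_t)$ and $\bar\delta_t=\sum_{i=1}^\ell|\delta_{t-i}|$. Given $\F_{t-1}$, the variables $N_t^\pm=(1+e^{\pm2\xi_t^0})^{1/2}S_t^\pm$ are independent standard normal. In particular,
\begin{equation}\label{eq:S}
|S_t^\pm|\le|N_t^\pm|\min(1,e^{\mp\xi_t^0}).
\end{equation}

\subsection{Upper bounds on the ranking error}

For any conditional copula, the Cauchy--Schwarz inequality gives $\Ex[e^{s|X_{1,t}X_{2,t}|}\mid\F_{t-1}]\le(1-2s)^{-1/2}$ for $0<s<1/2$. Conditioning repeatedly,
\begin{equation}\label{eq:expmom}
\Ex[e^{s|Z_t|}]<\infty\quad\text{for }s<1/2,\qquad\text{and hence}\qquad e^{|Z_t|}\lesssim n^2.
\end{equation}
By Lemma~\ref{lem:rank}(1), $\max_t(1+|X_t|+|\delta_t|)|\delta_t|=o_p(\log n)$. It follows that
\begin{equation}\label{eq:Zhat}
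|\hat Z_t-Z_t|\lesssim\bar\delta_t,\qquad e^{|\hat Z_t-Z_t|}\lesssim1,\qquad \Phi(-|X_{j,t}|)\lesssim\Phi(-|\hat X_{j,t}|)=\frac{R_{j,t}^*}{n+1}.
\end{equation}

By \eqref{eq:os}, the first term in \eqref{eq:split} is $\lesssim(k^*)^{-1/2}$. The other two are $\lesssim n^{-1/2}$, by \eqref{eq:tilde} and the moment condition on $A_{j,t}$. Therefore
\begin{equation}\label{eq:point}
\sqrt n|\delta_{j,t}|\lesssim V_{j,t}=\Phi(-|X_{j,t}|)^{-1/2}.
\end{equation}
Fix $\bar\beta>0$ and $0<r<\min\{1,1/(4\bar\beta)\}$. As $V_{j,t}$ is independent of $Z_t$, the variable $e^{2\bar\beta|Z_t|}V_{j,t}^2$ has a finite $r$th moment. Its sum over $t\le n$ is $O_p(n^{1/r})$, by subadditivity of $x\mapsto x^r$. Thus
\begin{equation}\label{eq:T}
T_n(\bar\beta):=\sum_te^{2\bar\beta|Z_t|}|\delta_t|^2\lesssim n^{\max(4\bar\beta-1,\,0)},
\end{equation}
and by Lemma~\ref{lem:rank} this also holds for $\bar\beta=0$.

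We also need a version of \eqref{eq:point} without the subpolynomial factor:
\begin{equation}\label{eq:point2}
\sqrt n|\delta_{j,t}|\le O_p(1)(1+|A_{j,t}|)V_{j,t}^{3/2}\quad\text{uniformly in }t.
\end{equation}
Drop $j$. If $V_t\ge n^{1/10}$, this follows from \eqref{eq:point}. For all other $t$, the points $X_t$, $\tilde X_t$ and $\hat X_t$ are within $n^{-1/3}$ of each other with probability tending to one. Both $\phi$ and $\Phi(-|\cdot|)$ then vary by bounded factors between them. By \eqref{eq:tilde} and the mean value theorem for $\Phi^{-1}$, it suffices to show that
\[
\sqrt n|\tilde F_n(x)-\Phi(x)|\le O_p(1)\Phi(-|x|)^{1/4}\quad\text{uniformly on }\{x:\Phi(-|x|)\ge n^{-1/4}\}.
\]
For the empirical cdf of the $X_t$ this is \eqref{eq:OR}. Take $C$ large. With probability close to one, $\bI\{\tilde X_t\le x\}\ne\bI\{X_t\le x\}$ requires
\[
|X_t-x|\le Cn^{-1/2}(1+|A_t|)(1+|x|).
\]
With probability tending to one, the conditional probabilities of these events add up to at most $C'\sqrt n(1+|x|)\phi(x)\le C''\sqrt n\,\Phi(-|x|)^{1/4}$. The last bound is at least $C''n^{7/16}$. By Freedman's inequality, the number of such events is at most twice that bound, simultaneously on a grid of mesh $n^{-1/2}$. Enlarging $C$ covers the points between the grid points. This proves \eqref{eq:point2}.

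Using \eqref{eq:point2} in place of \eqref{eq:holder}, we see that Lemma~\ref{lem:rank}(2) now holds whenever
\begin{equation}\label{eq:Gcond}
\Ex\big[|G_0|(1+|A_{j,0}|)V_{j,0}^{3/2}\big]<\infty.
\end{equation}

\subsection{A matching lower bound}

Let $\beta_0\ne0$ and $\epsilon\in(0,1)$. We show that, with probability tending to one, there is a date $\tau\in(\ell,n]$ with
\begin{equation}\label{eq:tau}
\varsigma Z_\tau\ge(2-\epsilon)\log n\qquad\text{and}\qquad|\delta_\tau^+|\ge n^{-1/2-\epsilon}.
\end{equation}
Let $\tau$ be the first date after $\ell$ at which the first inequality holds.

Whatever the past, the next $\ell$ products $X_{1,t}X_{2,t}$ all lie in $[-2,2]$ with probability at least $2^{-\ell}$. The correlation is then bounded away from $\pm1$, so the following product lies in $[K,K+1]$ with probability at least $c_K>0$. For a large fixed $K$, this makes the next correlation satisfy $\varsigma\rho_t\ge1-\epsilon/4$. Now $X_{1,t}X_{2,t}=(S_t^-)^2-(S_t^+)^2$, and $S_t^\mp$ has conditional variance $(1\pm\rho_t)/2$. For large $z$, the event $\varsigma X_{1,t}X_{2,t}\ge z$ therefore has conditional probability at least $e^{-z/(2-\epsilon/2)}$.

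Each block of $\ell+2$ dates thus triggers $\tau$ with conditional probability at least $cn^{-(2-\epsilon)/(2-\epsilon/2)}$. Hence $\Pb(\tau\le n_0)\to1$ for some deterministic $n_0=o(n)$.

Since $\tau$ is predictable, $X_{1,\tau}$ and $N_\tau^+$ are standard normal. By \eqref{eq:S}, $X_{1,\tau}-X_{2,\tau}=o_p(1)$. Put $\zeta_t(x)=(\bI\{X_{1,t}\le x\}-\bI\{X_{2,t}\le x\})/\phi(x)$. By \eqref{eq:local} and the remark after it, there is an $\F_\tau$-measurable vector $w_\tau$ with
\[
2\sqrt n\,\delta_\tau^+=\frac1{\sqrt n}\sum_{t=n_0+1}^n\{\zeta_t(X_{1,\tau})+w_\tau^\top\iota_t\}+o_p(1+|w_\tau|).
\]
The first $n_0$ terms have been absorbed in the remainder.

The vector $X_0$ has a positive density, so the variables $\zeta_0(x)$ for distinct $x$ are linearly independent in $L^2$. At most $d$ of them lie in the span of the coordinates of $\iota_0$. Therefore
\[
\sigma(x,w):=\|\zeta_0(x)+w^\top\iota_0\|_2\ge c(x)(1+|w|),
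\]
where $c(x)>0$ for all but at most $d$ values of $x$.

Condition on the event $\{\tau\le n_0,\ |X_{1,\tau}|\le M,\ c(X_{1,\tau})\ge1/M\}$. It belongs to $\F_{n_0}$ and has probability close to one for large $M$. The displayed sum, divided by $\sigma(X_{1,\tau},w_\tau)$, is then a martingale whose largest increment tends to zero in $L^2$. Its quadratic variation tends to one, because the sample second moments of $(\zeta_t(x),\iota_t)$ converge uniformly in $|x|\le M$. It is therefore asymptotically standard normal. This gives the second inequality in \eqref{eq:tau}.

\subsection{Consistency and proof of Theorem 2 (3)}

Let $\hat M_n(\theta)$ be the feasible criterion divided by $n$, and let $M(\theta)=\Ex[m_G(\alpha+\beta Z_t,X_t)]\in[-\infty,\infty)$. We establish three facts.

\emph{(i) Monotonicity.} From \eqref{eq:m},
\begin{equation}\label{eq:mono}
\partial_\xi\Ex[m_G(\xi,X_t)\mid\F_{t-1}]=(\rho_t-\tanh\xi)\cosh2\xi .
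\end{equation}
Moving $\theta$ along a segment towards $\theta_0$ moves every index $\alpha+\beta Z_t$ towards $\xi_t^0$. Hence $M$ increases along the segment, strictly where it is finite.

\emph{(ii) Upper bound.} For compact $\mathcal K\subset\Theta$ and every real $y>\max_{\mathcal K}M$, we have $\Pb(\sup_{\mathcal K}\hat M_n>y)\to0$. To see this, truncate the sum of the two negative terms in \eqref{eq:m} at $-K$, which increases the criterion. The result is a Lipschitz function of the index plus a bounded continuous function. Since $|\hat Z-Z|_{n,1}+|\delta|_{n,1}=o_p(1)$, its feasible average converges uniformly to a continuous function $M_K$. As $K\to\infty$, $M_K\downarrow M$. By compactness, $\max_{\mathcal K}M_K\downarrow\max_{\mathcal K}M$.

\emph{(iii) Local convergence.} Let $\theta_1$ have slope $\beta_1$ between $0$ and $\beta_0$ (inclusive), with $|\beta_1|<1/2$. We show that $\hat M_n$ and its first two derivatives converge to those of $M$, uniformly near $\theta_1$.

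If $|\theta-\theta_1|\le\epsilon$, then \eqref{eq:S} and \eqref{eq:expmom} give
\[
e^{\pm(\alpha+\beta Z_t)}|S_t^\pm|\le Ce^{\epsilon|Z_t|}|N_t^\pm|\lesssim n^{2\epsilon}.
\]
For small $\epsilon$, the first inequality provides integrable envelopes for the uniform ergodic theorem. Put $\bar\beta=|\beta_1|+\epsilon$. Replace first $Z_t$ and then $X_t$ by its estimate, using \eqref{eq:Zhat}. For $l\le2$,
\[
|\nabla^l_\theta\hat m_t-\nabla^l_\theta m_t|\lesssim n^{4\epsilon}\bar\delta_t+n^{2\epsilon}e^{\bar\beta|Z_t|}|\delta_t|+e^{2\bar\beta|Z_t|}|\delta_t|^2 .
\]
The average is $\lesssim n^{4\epsilon-1/2}+n^{2\epsilon}(T_n(\bar\beta)/n)^{1/2}+T_n(\bar\beta)/n$. By \eqref{eq:T}, it vanishes for small $\epsilon$.

If $|\beta_0|<1/2$, facts (i)--(iii) with $\theta_1=\theta_0$ give $\hat\theta\to_p\theta_0$.

Now let $|\beta_0|\ge1/2$ and fix $\epsilon'\in(0,1/2)$. Let $\theta^*$ maximize $M$ on $\mathcal K=\{\theta\in\Theta:\varsigma\beta\le1/2-\epsilon'\}$. The maximum is finite because $(0,0)\in\mathcal K$. The segment from $\theta^*$ to $\theta_0$ contains a point $\theta_1$ with $\varsigma\beta_1=(1-\epsilon')/2$, and $M(\theta_1)>M(\theta^*)$ by (i). By (ii) and (iii), $\Pb(\hat\theta\in\mathcal K)\to0$.

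Next take $\tau$ from \eqref{eq:tau} with $\epsilon$ small. By \eqref{eq:S}, $|S_\tau^+|\lesssim n^{-|\beta_0|(2-\epsilon)}$, which is negligible relative to $\delta_\tau^+$. With probability tending to one, uniformly over $\varsigma\beta\ge1/2+\epsilon'$,
\[
e^{2(\alpha+\beta\hat Z_\tau)}S^+(\hat X_\tau)^2\ge n^{(1+2\epsilon')(2-\epsilon)-1-3\epsilon}.
\]
The exponent exceeds one for small $\epsilon$, while the $\log\cosh$ terms add up to $O_p(n)$ uniformly. So $\hat M_n\to_p-\infty$ uniformly on this set, whereas $\hat M_n(0,0)=O_p(1)$. Together the two steps give $\varsigma\hat\beta\to_p1/2$. \qed

\subsection{Proof of Theorem 2 (1) and (2)}

Let $|\beta_0|<1/2$. By consistency and (iii),
\begin{equation}\label{eq:foc}
\hat\theta-\theta_0=(D^{-1}+o_p(1))\frac1n\sum_t\hat s_t(\theta_0),
\end{equation}
where $D=\Ex[(1+\rho_t^2)(1,Z_t)^\top(1,Z_t)]$ is positive definite. The score function $s(z,x)=(1,z)^\top\partial_\xi m_G(\alpha_0+\beta_0z,x)$ is quadratic in $x$. With $\hat\xi_t=\alpha_0+\beta_0\hat Z_t$, we have exactly
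\[
\sum_t\hat s_t(\theta_0)=\sum_t\{s(\hat Z_t,X_t)+\nabla_xs(\hat Z_t,X_t)\delta_t\}-\mathcal B_n,
\]
where
\[
\mathcal B_n=\sum_t\binom1{\hat Z_t}\big\{e^{2\hat\xi_t}(\delta_t^+)^2-e^{-2\hat\xi_t}(\delta_t^-)^2\big\}.
\]

By \eqref{eq:S} and \eqref{eq:Zhat}, for $z$ between $Z_t$ and $\hat Z_t$,
\[
|\partial_zs(z,X_t)|+|\partial_z^2s(z,X_t)|\lesssim1,\qquad|\partial_z\nabla_xs(z,X_t)|\lesssim e^{|\beta_0Z_t|}.
\]
Linearizing the first sum in $(\delta_t,\dots,\delta_{t-\ell})$ therefore leaves an error
\[
\lesssim\sum_t\big(\bar\delta_t^2+e^{|\beta_0Z_t|}|\delta_t|\bar\delta_t\big)\lesssim1+T_n(|\beta_0|)^{1/2},
\]
which is $o_p(\sqrt n)$ by \eqref{eq:T}. Up to finitely many boundary terms that are $\lesssim1$, the linear part is $\sum_tG_t\delta_t$, with
\[
G_{j,t}=\partial_{x_j}s(Z_t,X_t)+X_{3-j,t}\sum_{i=1}^\ell\partial_zs(Z_{t+i},X_{t+i}).
\]
The second summand has all moments. The first is at most $C(1+|Z_t|)e^{|\beta_0Z_t|}(|N_t^+|+|N_t^-|)$. Condition \eqref{eq:Gcond} follows from \eqref{eq:expmom} and H\"older's inequality, applied for the first summand conditionally on $\F_{t-1}$ and then unconditionally. Hence
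\begin{equation}\label{eq:final}
\sum_t\hat s_t(\theta_0)=\sum_t\psi_t-\mathcal B_n+o_p(\sqrt n),\qquad|\mathcal B_n|\lesssim n^{\max(4|\beta_0|-1,\,0)},
\end{equation}
where $\psi_t$ is a stationary square-integrable MDS. If $|\beta_0|<3/8$, then $\mathcal B_n=o_p(\sqrt n)$, and part (1) follows from \eqref{eq:foc}.

Let $3/8<|\beta_0|<1/2$. The terms $e^{\pm2\hat\xi_t}(\delta_t^\pm)^2$ with $\pm\hat\xi_t\le(\log n)/8$ contribute $\lesssim n^{1/4}$ to $\mathcal B_n$. For large $n$, every other term has $\pm\varsigma\hat Z_t\ge(\log n)/5$. Its contribution to $\varsigma\mathcal B_{n,2}$ is therefore non-negative, and at least $(\log n)/5$ times its absolute contribution to $\mathcal B_{n,1}$. By \eqref{eq:tau}, with probability tending to one the date $\tau$ alone contributes at least $n^{2|\beta_0|(2-\epsilon)-1-3\epsilon}$.

Since $\epsilon$ is arbitrary, this lower bound and \eqref{eq:final} give
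\[
\varsigma\mathcal B_{n,2}=n^{4|\beta_0|-1+o_p(1)},\qquad|\mathcal B_{n,1}|+\sqrt n=o_p(|\mathcal B_{n,2}|).
\]
By \eqref{eq:foc}, $\hat\beta-\beta_0=-\{(D^{-1})_{22}+o_p(1)\}\mathcal B_{n,2}/n$. As $(D^{-1})_{22}>0$, part (2) follows. \qed

\section{Proof of Corollary 1}

Take the last $\ell$ products as the state. The recursion is a shift, which is a contraction in a weighted norm. The Gaussian weight dominates the exponentials in \eqref{eq:m}, so all derivatives of \eqref{eq:weighted} are polynomially bounded. Assumption~\ref{a:rec}$(a)$ therefore holds for every compact $\Theta$.

Equation \eqref{eq:mono} uses only the conditional second moments of $X_t$, so it remains valid. The weight is positive and predictable. Also, $Z_t$ is non-degenerate, because a product of two standard normal variables cannot be constant, even conditionally on the past. Hence $\theta_0$ is the unique maximizer, the score is an MDS, and
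\[
D=\Ex\big[e^{-\nu Z_t^2}(1+\rho_t^2)(1,Z_t)^\top(1,Z_t)\big]
\]
is positive definite. This verifies Assumption~\ref{a:id}, and both claims follow from Theorem~\ref{thm:main}. \qed

\end{document}
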